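# Isoperimetric binarsity: the exact limit of feature selection by total variation on one-hot encodings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The binarsity penalization of Alaya, Bussy, Gaïffas and Guilloux applies a weighted total variation to one-hot encoded features, and is meant to discard the irrelevant ones. We determine how far this is possible, over all weights computed from the features, when these follow a Gaussian copula with common correlation $\rho$. On this design the group Lasso selects consistently whatever the number of relevant features. Binarsity with $D\ge4$ bins cannot: as $\rho\to0$, the largest number that any weights can handle is equivalent to $c_D/\rho^2$, with an explicit $c_D$. The limit is attained by weights equal to the Gaussian isoperimetric profile. Every other fixed choice, including the original one, stops at order $1/\rho$. When $D$ also grows, the limit is equivalent to $1/(\rho^2\log\min(\rho^{-1},D^2))$. For any fixed $\rho\in(0,1)$ and fine enough bins it is finite, and the original weights already fail with two relevant features.

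## 1 Introduction

A linear model can fit nonlinear effects once each continuous feature is replaced by the indicators of a list of bins. Binarsity [1] regularizes this larger model by a weighted total variation in each block of coefficients, under a centering constraint. A block without jumps is then zero, so a single penalization chooses both the cut-points and the raw features.

**Selection of raw features.** Removing irrelevant features is one of the three goals set in [1], but the theorems there concern prediction. The related guarantees in [4, 10, 14, 15] also bound prediction or estimation errors. The weights of [1] are calibrated on the noise. We ask whether they select the right features, and how much better other weights could do.

**High-dimensional selection.** Selection by the Lasso is governed by the irrepresentable condition [17, 18], which has versions for the group Lasso [2] and for sparse additive models [12]. Equicorrelated features are a standard example where the linear condition holds at every sparsity [18]. Under a Gaussian copula, Guo and Zhang [5] use Hermite expansions to show that eigenvalue conditions carry over from linear to additive models. Our results show that irrepresentability does not carry over to total variation.

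**Total variation and cuts.** For a single signal, the fused Lasso creates false cuts between consecutive jumps of the same sign [8, 11, 13]. Owrang et al. [9] address this by normalizing the design, which amounts to a change of weights. These are the closest results we know. The obstruction found here concerns false *features*, and survives every change of weights.

**Main contribution.** We prove a lower bound for all weights that do not use the labels, even when the overall strength of the penalization is chosen by an oracle. We match it, constant included, by explicit weights. The table gives the largest number of relevant features that can be selected. Its first column holds as $\rho\to0$, up to a factor $1+o(1)$.

| Penalization | $D\ge4$ fixed | $\rho$ fixed, $D$ large |
|---|---|---|
| Binarsity, weights $w$ of [1] | $c(w)/\rho$ | $1$ |
| Binarsity, best weights | $c_D/\rho^2$ | bounded in $D$ |
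| Group Lasso on the same bins | no limit | no limit |

The reduction to an irrepresentable condition follows [2, 17, 18]. What is new is the solution of the resulting optimization over weights.

**Organization of the paper.** Section 2 gives the setting and the proposed weights, and Section 3 states the results. Section 4 discusses their scope. All proofs are in Section 5.

**Notations.** We write $\varphi$ and $\Phi$ for the standard Gaussian density and distribution function, $\bar\Phi=1-\Phi$, and $x_\pm=\max(\pm x,0)$. Inner products and norms of functions are those of $L^2=L^2(\varphi(z)dz)$. The orthonormal Hermite polynomials are $h_m$, so that $h_1=z$, $h_2=(z^2-1)/\sqrt2$ and $h_m'=\sqrt m\,h_{m-1}$. With $Z$ standard Gaussian, the operator $P_\rho g(z)=\mathbb E g(\rho z+\sqrt{1-\rho^2}Z)$ satisfies $P_\rho h_m=\rho^mh_m$. The letters $C,c$ denote positive absolute constants that may change from line to line.

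## 2 The proposed weights

**Binarization.** Each feature lies in $[0,1]$ and is cut at $t_k=k/D$ for $k=1,\dots,D-1$, as in Theorem 2 of [1]. Throughout, $D\ge4$. Put

$$u_k=\Phi^{-1}(t_k),\qquad \psi_k(z)=\mathbf 1_{z>u_k}-(1-t_k),\qquad \sigma_k=\|\psi_k\|=\sqrt{t_k(1-t_k)}.$$

The $\psi_k$ form a basis of the space $H$ of centered functions that are constant between consecutive $u_k$. Let $\Pi$ be the orthogonal projection onto $H$, and $\Delta_lg$ the jump of $\Pi g$ at $u_l$. Thus $\Pi g=\sum_l(\Delta_lg)\psi_l$.

**Assumption 1.** The data are $n$ independent copies of $(X,Y)$. Here $X_j=\Phi(Z_j)$, where $(Z_1,\dots,Z_p)$ is a centered Gaussian vector with unit variances and all correlations equal to $\rho\in(0,1)$. Moreover,

$$Y=\sum_{j=1}^p\sum_{k=1}^{D-1}\beta^0_{j,k}\psi_k(Z_j)+\varepsilon,$$

with $\varepsilon$ standard Gaussian and independent of $X$.

The bins are therefore population interquantile intervals, and the binarized model is well specified. Write $\mathcal J(\beta)=\{j:\beta_{j,\bullet}\ne0\}$.

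**Binarsity.** Under the centering constraint of [1], a block of one-hot coefficients is determined by its jumps $\beta_{j,k}$. Let $\Psi$ be the matrix whose column $(j,k)$ is $(\mathbf 1_{x_{i,j}>t_k})_{i\le n}$ minus its empirical mean. For the least-squares loss, the estimator is

$$\hat\beta\in\operatorname*{argmin}_\beta\Big\{\frac1{2n}\|\boldsymbol y-\Psi\beta\|_2^2+\lambda\sum_{j,k}v_{j,k}|\beta_{j,k}|\Big\}.\tag{1}$$

A *rule* is a choice of $v$ and $\lambda$ for each $n$ and $p$. The weights $v_{j,k}$ are arbitrary measurable functions of the feature matrix, positive with probability tending to one. The strength $\lambda\ge0$ may depend on everything, including $\boldsymbol y$ and $\beta^0$. A rule *has weights* $w\in(0,\infty)^{D-1}$ if $\max_{j,k}|v_{j,k}-w_k|\to0$ in probability. The rule of [1] has weights $w_k=\sqrt{1-t_k}$.

A rule is *$s$-selective* if, for every $p>s$ and every $\beta^0$ with $|\mathcal J(\beta^0)|\le s$, as $n\to\infty$,

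$$\hat\beta\to\beta^0\ \text{ in probability}\qquad\text{and}\qquad \mathbb P[\mathcal J(\hat\beta)=\mathcal J(\beta^0)]\to1.$$

This is the joint consistency studied in [2]. It allows false cuts inside relevant features. Let $s^*(\rho,D)$ be the supremum of the $s$ for which an $s$-selective rule exists. Let $s^*_w(\rho,D)$ be the same supremum among rules with weights $w$.

**Isoperimetric weights.** We propose the weights

$$\boldsymbol\varphi=(\varphi_k)_k,\qquad \varphi_k=\varphi(u_k)=\varphi\circ\Phi^{-1}(k/D).$$

The function $\varphi\circ\Phi^{-1}$ is the Gaussian isoperimetric profile, whose link with $P_\rho$ is classical [3]. It is concave, since its derivative is $-\Phi^{-1}$.

**A criterion for selection.** Let $Q$ be the restriction of $\Pi P_\rho$ to $H$. It is self-adjoint with spectrum in $(0,\rho]$. Take $g\in H$, a set $S$ of $s$ features, and $j\notin S$. By the normal equations, the regression of $g(Z_j)$ on the binarized features in $S$ is

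$$\frac1s\sum_{j'\in S}(Mg)(Z_{j'}),\qquad\text{where}\quad M=sQ\big(I+(s-1)Q\big)^{-1}.\tag{2}$$

Put $M_{lk}=\Delta_l(M\psi_k)$ and

$$\gamma_s(w)=\max_k\frac1{w_k}\sum_lw_l|M_{lk}|,\qquad r_s=\inf_{w>0}\gamma_s(w).$$

So $\gamma_s(w)$ is the norm of $M$ for the weighted total variation. By the Collatz–Wielandt formula [7, Chapter 8], $r_s$ is the spectral radius of the matrix $(|M_{lk}|)$.

**Proposition 1.** *Let Assumption 1 hold.*

1. *If $\gamma_{s'}(w)<1$ for all $1\le s'\le s$, then any rule with weights $w$, $\lambda\to0$ and $\lambda\sqrt{n/\log p}\to\infty$ is $s$-selective. The conclusion remains valid when irrelevant features are added as $n$ grows, with $\log p=o(n)$.*
2. *If $r_s>1$, no rule is $s$-selective. The failure occurs for every $p>s$.*
3. *If $\gamma_s(w)>1$, then for every $p>s$ there is $\beta^0$ with $s$ relevant features such that any rule with weights $w$ that is consistent at $\beta^0$ satisfies*
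$$\limsup_{n\to\infty}\mathbb P[\mathcal J(\hat\beta)=\mathcal J(\beta^0)]\le\frac1{p-s+1}.$$

The proof is in Section 5.1. For comparison, the norm of $M$ in $L^2$ is at most $s\rho/(1+(s-1)\rho)<1$. Hence the sufficient condition of [2] holds for the group Lasso that penalizes the $L^2$ norm of each component. That estimator is $s$-selective for all $s$, $D$ and $\rho$, so the limits below are due to total variation.

## 3 Theoretical guarantees and lower bounds

Assumption 1 is in force in Theorems 1 to 3.

### 3.1 A fixed number of bins

The constants involve the jumps of the binned functions $z$ and $z^2/2$. Define

$$b_l=\Delta_l(z),\qquad z_l=\frac{\Delta_l(z^2/2)}{b_l},\qquad \nu_l=\varphi_lb_l,\qquad u_*=\max_l|u_l|,\qquad z_*=\max_l|z_l|,$$

and

$$\frac1{c_D}=\sum_l\nu_l(u_*z_*-u_lz_l),\qquad \frac1{c(w)}=\sum_l\nu_l\Big(\frac{w_l/\varphi_l}{\min_kw_k/\varphi_k}-1\Big).$$

The first sum is positive, since $D\ge4$ gives $|u_l|<u_*$ for some $l$. The second is positive unless $w$ is proportional to $\boldsymbol\varphi$.

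**Theorem 1.** *Fix $D\ge4$ and let $\rho\to0$. Then*

$$s^*(\rho,D)\sim s^*_{\boldsymbol\varphi}(\rho,D)\sim\frac{c_D}{\rho^2}.$$

*For every fixed $w$ not proportional to $\boldsymbol\varphi$,*

$$s^*_w(\rho,D)\sim\frac{c(w)}{\rho}.$$

The proof is in Section 5.4. The isoperimetric weights need no knowledge of $\rho$ or $s$. Still, they are asymptotically optimal among weights that may use both, and may vary across features and samples. For the value $D=50$ used in the experiments of [1], the formulas give about $0.27/\rho^2$, against about $1.0/\rho$ for the original weights.

### 3.2 A growing number of bins

**Theorem 2.** *Let $\rho\to0$ and $D\to\infty$, with no relation between them, and put $\Lambda=\log\min(\rho^{-1},D^2)$. Then*

$$s^*(\rho,D)\sim\frac1{\rho^2\Lambda}.$$

*The same equivalent holds for $s_w^*(\rho,D)$ with*

$$w_k=\varphi_k+\min(\rho,\sigma_k).\tag{3}$$

The proof is in Section 5.5, and its mechanism is as follows. Near the threshold, $M_{lk}$ is close to $\varphi_kb_l(1+s\rho^2u_kz_l)$. While these entries are positive, $r_s$ is the top eigenvalue of $M$, which is below one by about $1/(s\rho)$. Negative entries come from pairs of cuts in opposite tails, and such pairs exist once $2s\rho^2\log D$ exceeds about one. Their Gaussian mass is roughly $e^{-1/(s\rho^2)}$. It overcomes the margin $1/(s\rho)$ once $s\rho^2\log(1/\rho)$ exceeds one.

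### 3.3 A fixed correlation

**Theorem 3.** *Fix any $\rho\in(0,1)$.*

1. *One has $\lim_{s\to\infty}\liminf_{D\to\infty}r_s=\infty$. In particular, $\limsup_{D\to\infty}s^*(\rho,D)<\infty$.*
2. *For the weights $w_k=\sqrt{1-t_k}$ of [1], and for constant weights, $\gamma_2(w)\to\infty$ as $D\to\infty$, and $s^*_w(\rho,D)=1$ for all large $D$.*

The proof is in Section 5.6. With the original weights, arbitrarily weak correlation thus prevents selection of two features if the bins are fine enough. The isoperimetric weights have no such defect, on any Gaussian copula.

**Proposition 2.** *In Assumption 1, allow any positive definite correlation matrix with off-diagonal entries in $[-\mu,\mu]$. If $(2s-1)\mu<1$, then for every $D$ the weights $\boldsymbol\varphi$, with $\lambda\to0$ and $\lambda\sqrt n\to\infty$, give an $s$-selective rule.*

This is the coherence condition of the linear model [16, 18], with no loss from binarization. The proof is in Section 5.7.

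## 4 Conclusion

On equicorrelated Gaussian copulas, reweighting raises the number of features that binarsity can select from order $1/\rho$ to order $1/\rho^2$ for fixed bins, and no further. Refining the bins costs a logarithmic factor, which Theorem 2 identifies.

The results concern least squares, with $n\to\infty$ taken first, and require selection together with consistency. Theorem 3 does not quantify how large $D$ must be. The lower bounds do not apply to weights learned from the labels, as in the adaptive Lasso [19], to thresholding after the fit, or to an added group norm as in [10, 15]. They show that some such change of procedure is needed to go beyond $s^*$.

## 5 Proofs

### 5.1 Proof of Proposition 1

Let $\Sigma$ be the covariance matrix of $(\psi_k(Z_j))_{j,k}$. It is positive definite, because every product of bins has positive probability. Put $\hat\Sigma=\Psi^\top\Psi/n$. For $S=\mathcal J(\beta^0)$, let $A=\Sigma_{SS}^{-1}\Sigma_{SS^c}$ and let $\hat A$ be its empirical version. By (2), $A_{j'l,jk}=M_{lk}/s$ when $|S|=s$. The optimality conditions of (1) read

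$$\zeta_{j,k}\in\lambda v_{j,k}\,\partial|\hat\beta_{j,k}|,\qquad\text{where}\quad \zeta=\Psi^\top\varepsilon/n-\hat\Sigma(\hat\beta-\beta^0).\tag{4}$$

*Point 1.* We use the primal-dual witness argument [17]. It needs only that, for some $\gamma<1$,

$$\sum_{j'\in S}\sum_lw_l|A_{j'l,jk}|\le\gamma w_k\qquad\text{for all }j\notin S\text{ and all }k.\tag{5}$$

By Hoeffding's inequality and Gaussian tail bounds, the entries of $\hat\Sigma-\Sigma$ and of $\Psi^\top\varepsilon/n$ are uniformly $O_{\mathbb P}(\sqrt{\log p/n})=o_{\mathbb P}(\lambda)$.

Let $\hat\beta$ minimize (1) among vectors supported on the blocks of $S$. Conditions (4) on $S$ give $\hat\beta-\beta^0=O_{\mathbb P}(\lambda)$. Hence, in the supremum norm, $\zeta=-\Sigma(\hat\beta-\beta^0)+o_{\mathbb P}(\lambda)$ and $\zeta_{S^c}=A^\top\zeta_S+o_{\mathbb P}(\lambda)$. By (5), with probability tending to one, $|\zeta_{j,k}|<\lambda v_{j,k}$ outside $S$ and $\hat\Sigma_{SS}$ is invertible. Then $\hat\beta$ is the unique solution of (1). Being consistent, it retains every relevant feature.

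*An obstruction.* Let $|S|=s$, and let all entries of $\beta^0$ in the blocks of $S$ be $\pm1$. A consistent estimator that selects $S$ must have the signs of $\beta^0$, up to an event of vanishing probability. If the signs agree and $\hat\Sigma$ is invertible, eliminating $\hat\beta_S$ from (4) gives, for $j\notin S$,

$$\zeta_{j,k}=\lambda\sum_{j'\in S}\sum_l\hat A_{j'l,jk}\beta^0_{j',l}v_{j',l}+\xi_{j,k},\qquad \xi=(\Psi_{S^c}-\Psi_S\hat A)^\top\varepsilon/n.$$

Given the features, $\xi$ is a nondegenerate centered Gaussian vector. Consider the event

$$\sum_{j'\in S}\sum_l\hat A_{j'l,jk}\beta^0_{j',l}v_{j',l}\ge v_{j,k},\tag{6}$$

which depends only on the features. If (6) holds and $\xi_{j,k}>0$, then the signs disagree for every $\lambda\ge0$.

*Point 2.* Choose $\theta<1$ with $\theta r_s>1$. With probability tending to one, $|\hat A_{j'l,jk}|\ge\theta|M_{lk}|/s$ for all $j\le s+1$, with $S=\{1,\dots,s+1\}\setminus\{j\}$. Put $\bar v_k=\sum_{j\le s+1}v_{j,k}$. Since $\gamma_s(\bar v)\ge r_s$, some $k$ satisfies

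$$\sum_{j\le s+1}\ \sum_{j'\le s+1,\,j'\ne j}\ \sum_l\frac{\theta|M_{lk}|}{s}v_{j',l}=\theta\sum_l\bar v_l|M_{lk}|>\sum_{j\le s+1}v_{j,k}.$$

So (6) holds for some triple $(j,k,\beta^0)$. The number of triples is finite and does not depend on $n$. Thus, for one fixed triple, the probability of (6) is bounded below along a subsequence. As $\xi_{j,k}>0$ has conditional probability $1/2$, the rule fails at this $\beta^0$.

*Point 3.* Let $k$ attain the maximum in $\gamma_s(w)$. For $j'\le s$, let $\beta^0_{j',l}$ be the sign of $M_{lk}$, taking $+1$ at zero. With probability tending to one, (6) holds for all $j>s$. Success then requires $\xi_{j,k}\le0$ for all $j>s$.

The conditional covariance of $(\sqrt n\,\xi_{j,k})_{j>s}$ converges to a matrix with diagonal entries $\langle\psi_k,(I-QM)\psi_k\rangle$ and other entries $\langle\psi_k,(Q-QM)\psi_k\rangle$. On an eigenspace of $Q$ with eigenvalue $q$, the ratio of the second operator to the first is $q/(1+sq)\le1/2$. By Slepian's inequality, the limiting orthant probability is at most its value at correlation $1/2$, which is $1/(p-s+1)$. $\square$

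### 5.2 Jumps of bin averages

Define the hat functions $\kappa_l(z)=(1-|D\Phi(z)-l|)_+$, and put $\tilde w=\sum_lw_l\kappa_l$ for a vector $w$. Note that $\sum_l\kappa_l=\min(1,D\Phi,D\bar\Phi)$.

**Lemma 1.**

1. *If $g$ is $C^1$ with $g,g'\in L^2$, then $\Delta_lg=\int g'\kappa_l\,dz$. In particular $b_l=\int\kappa_l\,dz$, and $z_l=\mathbb ET_l$ where $T_l$ has density $\kappa_l/b_l$.*
2. *If $w_l=\omega(t_l)$ with $\omega\ge0$ concave on $[0,1]$, then $\tilde w\le\omega\circ\Phi$. In particular $\tilde{\boldsymbol\varphi}\le\varphi$ and $\tilde\sigma(z)\le e^{-z^2/4}$.*
3. *For $x\ge0$, $\mathbb P[|T_l|>u_*+x]\le e^{-u_*x-x^2/2}$. Moreover, $u_*z_*\le2\log D$.*

**Proof.** The function $\kappa_l$ is the difference of the survival functions of $Z$ conditioned on the two bins adjacent to $u_l$. Integration by parts gives point 1.

As a function of $\Phi(z)$, $\tilde w$ interpolates the $w_l$ linearly and vanishes at $0$ and $1$. This gives point 2.

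In point 3, only $l\in\{1,D-1\}$ matters. Beyond $u_*$, the density of $T_{D-1}$ is proportional to $\bar\Phi$, and $\bar\Phi(z+x)\le\bar\Phi(z)e^{-zx-x^2/2}$. The tail bound follows, and it gives $z_*\le u_*+1/u_*$. Finally, $1/D=\bar\Phi(u_*)\le\frac12e^{-u_*^2/2}$ implies $u_*^2+1\le2\log D$. $\square$

Put $\bar h_m=\Pi h_m$ and $g_m=\|\bar h_m\|^2$. Since $\langle\psi_k,h_m\rangle=\varphi_kh_{m-1}(u_k)/\sqrt m$ for $m\ge1$,

$$g_1=\sum_l\nu_l,\qquad g_2=\sum_l\nu_lu_lz_l.\tag{7}$$

Both lie in $(0,1]$ and tend to $1$ as $D\to\infty$, so both are bounded below by an absolute constant.

The reflection $k\mapsto D-k$ preserves $\varphi_k$, $b_k$ and $\sigma_k$, and changes the signs of $u_k$ and $z_k$. By the same symmetry, $M_{D-l,D-k}=M_{lk}$ and $\bar h_1\perp\bar h_2$.

### 5.3 A rank-two expansion

For $m=1,2$, put $\alpha_m=s\rho^m/(1+(s-1)\rho^mg_m)$, so that $\alpha_m\le1/g_m\le C$. Write

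$$\alpha=\alpha_1,\qquad a=\frac{\alpha_2}{\alpha_1}=\frac{\rho+(s-1)\rho^2g_1}{1+(s-1)\rho^2g_2},\qquad \eta=1-\alpha g_1=\frac{1-\rho g_1}{1+(s-1)\rho g_1}.$$

**Lemma 2.** *For $\rho\le1/4$ and all $s\ge1$,*

$$M_{lk}=\alpha\varphi_kb_l(1+au_kz_l)+R_{lk},$$

*where*

$$|R_{lk}|\le Cs\rho^3\sigma_k\int\kappa_l(z)(1+z^2)e^{2\rho^2z^2}dz\qquad\text{and}\qquad\Big|\sum_l\varphi_lR_{lk}\Big|\le2\eta s\rho^3.$$

**Proof.** We have $Q=\sum_{m\ge1}\rho^m\bar h_m\otimes\bar h_m$. Let $Q_0$ be the sum of the first two terms, and define $M_0$ from $Q_0$ as in (2). Orthogonality gives $M_0=\sum_{m\le2}\alpha_m\bar h_m\otimes\bar h_m$, so $\Delta_l(M_0\psi_k)$ is the stated main term. Moreover,

$$M-M_0=s\big(I+(s-1)Q_0\big)^{-1}(Q-Q_0)\big(I+(s-1)Q\big)^{-1}.$$

Put $f=(I+(s-1)Q)^{-1}\psi_k$ and $E=s\sum_{m\ge3}\rho^m\langle f,h_m\rangle h_m$. Then $\|f\|\le\sigma_k$, $\|E\|\le s\rho^3\sigma_k$, and

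$$(M-M_0)\psi_k=\big(I+(s-1)Q_0\big)^{-1}\Pi E=\Pi\Big[E-\frac{s-1}s\sum_{m\le2}\alpha_m\langle E,\bar h_m\rangle h_m\Big].\tag{8}$$

Taking the inner product with $\bar h_1$ gives $\sum_l\varphi_lR_{lk}=\langle E,\bar h_1\rangle/(1+(s-1)\rho g_1)$. This proves the second bound.

For the first bound we use Mehler's formula:

$$\sum_{m\ge0}\tau^mh_m(z)^2=(1-\tau^2)^{-1/2}e^{\tau z^2/(1+\tau)},\qquad0<\tau<1.\tag{9}$$

It gives $|h_m(z)|\le2\tau^{-m/2}e^{\tau z^2/2}$ for $\tau\le1/2$. Take $\tau=4\rho^2+1/(4+4z^2)$, so that $\rho\tau^{-1/2}\le1/2$. Then

$$|E'(z)|\le2s\rho^3\sigma_k\tau^{-1}e^{\tau z^2/2}\sum_{m\ge3}\sqrt m\,2^{3-m}\le Cs\rho^3\sigma_k(1+z^2)e^{2\rho^2z^2}.$$

The other terms in the bracket of (8) have derivative at most $Cs\rho^3\sigma_k(1+|z|)$ in absolute value. Lemma 1 concludes. $\square$

### 5.4 Proof of Theorem 1

Fix $x>0$. Here the constants in $O(\cdot)$ may depend on $D$, $x$ and $w$. Uniformly in $s\le\lceil x/\rho^2\rceil$ we have $s\rho^3/\alpha=O(\rho)$. So Lemma 2 gives

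$$M_{lk}=\alpha\varphi_kb_l\big(1+a_0(s\rho^2)u_kz_l+O(\rho)\big),\qquad a_0(x)=\frac{xg_1}{1+xg_2}.\tag{10}$$

The function $a_0$ is increasing, and $a_0(c_D)u_*z_*=1$ by (7).

*The case $x<c_D$.* For small $\rho$ and all $s\le x/\rho^2$, the entries (10) are positive. Since $\sum_l\nu_lz_l=0$, the second bound of Lemma 2 yields

$$\sum_l\varphi_l|M_{lk}|=(1-\eta)\varphi_k+O(\eta\rho)<\varphi_k.$$

Thus $\gamma_s(\boldsymbol\varphi)<1$ for all these $s$.

*The case $x>c_D$.* Take $s=\lceil x/\rho^2\rceil$. Then $|M_{lk}|$ converges to

$$N_{lk}=g_1^{-1}\varphi_kb_l\,|1+a_0(x)u_kz_l|.$$

Since $\sum_k\nu_k=g_1$ and $\sum_k\nu_ku_k=0$, we have $Nb\ge b$. The inequality is strict at a pair of coordinates $k_0$, $D-k_0$ with $|z_{k_0}|=z_*$. Also $N_{l,k_0}+N_{l,D-k_0}>0$ for every $l$, because $|1+y|+|1-y|\ge2$.

Therefore $N(Nb)>Nb$ in every coordinate, and $N$ has spectral radius greater than one. By continuity, $r_s>1$ for small $\rho$. With Proposition 1, the two cases prove the first claim.

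*Other weights.* Uniformly in $s\le\lceil x/\rho\rceil$, (10) gives

$$\gamma_s(w)=(1+O(\rho))\,\alpha\max_k\frac{\varphi_k}{w_k}\sum_lw_lb_l=(1+O(\rho))\,\frac{s\rho}{1+s\rho g_1}\Big(g_1+\frac1{c(w)}\Big).$$

The leading term increases with $s\rho$ and equals one at $s\rho=c(w)$. Points 1 and 3 of Proposition 1 conclude. $\square$

### 5.5 Proof of Theorem 2

Put $L=\log(1/\rho)$, so that $\Lambda=\min(L,2\log D)$. Fix $\delta\in(0,1)$. All statements below hold once $\Lambda$ is large enough, depending only on $\delta$.

**Selection below the threshold.** Let $s\le(1-\delta)/(\rho^2\Lambda)$. We show that $\gamma_s(w)<1$ for the weights (3). First,

$$a\le\rho+s\rho^2\le\frac{1-\delta/2}\Lambda,\qquad \eta\ge\frac{\rho(1-\rho)}{\rho+s\rho^2}\ge\frac{\rho\Lambda}2,\qquad s\rho^3\le\frac\rho\Lambda.$$

Write $w_l=\varphi_l+e_l$, with $e_l=\min(\rho,\sigma_l)$. We bound three contributions to $\sum_lw_l|M_{lk}|$.

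*The isoperimetric part.* By symmetry,

$$\sum_l\nu_l|1+au_kz_l|=g_1+2V_k,\qquad V_k=\sum_l\nu_l(1+au_kz_l)_-.$$

If $u_k=0$, then $V_k=0$. Otherwise Jensen's inequality and Lemma 1 give

$$V_k\le\mathbb E(1+au_kZ)_-\le a|u_k|\,\varphi\Big(\frac1{a|u_k|}\Big)\le|u_k|.$$

It follows that

$$\varphi_kV_k\le e^{-1/a}\,a|u_k|\exp\Big(-\frac12\Big(|u_k|-\frac1{a|u_k|}\Big)^2\Big)\le Ce^{-1/a}.$$

The last step is clear if $a|u_k|\le1$. If not, the factor after $e^{-1/a}$ is at most $|u_k|e^{-(|u_k|-1)^2/2}$, which is bounded.

When $\Lambda=L$, we obtain

$$\varphi_kV_k\le C\rho^{1+\delta/2}.\tag{11}$$

When $\Lambda=2\log D$, Lemma 1 gives $au_*z_*\le1$. Then $V_k=0$, and (11) holds too.

*The added part.* Lemma 1 gives $\tilde e(z)\le\min(\rho,e^{-z^2/4})$. Also $\tilde e(z)\le\rho\sum_l\kappa_l(z)\le\rho De^{-z^2/2}$. Together these imply

$$\tilde e(z)\le\rho\min(1,e^{\Lambda-z^2/4}).\tag{12}$$

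Using $a\Lambda\le1$, we get

$$\sum_le_lb_l|1+au_kz_l|\le\int\tilde e(z)(1+a|u_kz|)\,dz\le C\rho(\sqrt\Lambda+|u_k|).$$

*The remainder.* Since $\tilde w(z)\le2e^{-z^2/4}$, Lemma 2 gives $\sum_lw_l|R_{lk}|\le C\rho\sigma_k/\Lambda$.

Adding the three contributions,

$$\sum_lw_l|M_{lk}|-\varphi_k\le\rho\varphi_k\Big(C\sqrt\Lambda+C|u_k|-\frac\Lambda2\Big)+C\varphi_kV_k+\frac{C\rho\sigma_k}\Lambda.\tag{13}$$

If $\sigma_k\ge\rho$, then $\tilde e(u_k)=e_k=\rho$, so (12) forces $u_k^2\le4\Lambda$. The first term on the right of (13) is then negative. The other two are $o(\rho)$, by (11).

If $\sigma_k<\rho$, then $e_k=\sigma_k$. Uniformly over these $k$, we have $|u_k|\to\infty$ and $\varphi_k(1+|u_k|)=o(\sigma_k)$. So the right side of (13) is at most $o(\sigma_k)$.

In both cases the right side is smaller than $e_k$. This proves $\gamma_s(w)<1$.

**Failure above the threshold.** Let $s=\lceil(1+\delta)/(\rho^2\Lambda)\rceil$. Then

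$$\alpha\to1,\qquad a\Lambda\to1+\delta,\qquad \eta\le2\rho L,\qquad s\rho^3\le\rho.$$

Suppose that some $w>0$ has $\gamma_s(w)\le1+\rho$. We derive a contradiction. Averaging $w$ with its reflection preserves this inequality, so we may assume $w_k=w_{D-k}$. Let $K=\{k:\rho\le t_k\le1-\rho\}$, and normalize $w$ so that $\sum_{l\in K}w_lb_l=1$.

*Step 1: the remainder.* For $l\in K$ and $x\ge0$,

$$\mathbb P[|T_l|>\sqrt{2L}+x]\le e^{-x^2/2}.$$

If $D\le1/\rho$, this follows from Lemma 1, as $u_*^2\le2L$. If $D>1/\rho$, then $2\le l\le D-2$, so $\Phi(T_l)\in[\rho/2,1-\rho/2]$ and $T_l^2\le2L$. Lemma 2 therefore gives $|R_{lk}|\le C\rho L\sigma_kb_l$ for $l\in K$.

*Step 2: the negative entries must have small mass.* Keep only the indices $l\in K$ in the definition of $\gamma_s(w)$. Since $\sum_{l\in K}w_lb_lz_l=0$,

$$(1+\rho)w_k\ge\alpha\varphi_k\Big(1+2\sum_{l\in K}w_lb_l(1+au_kz_l)_-\Big)-C\rho L\sigma_k.\tag{14}$$

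By concavity, $\varphi_k\ge\frac34\min(t_k,1-t_k)$. On $K$ this is at least $\sqrt\rho\,\sigma_k/2$, so (14) implies $w_k\ge\varphi_k/2$ on $K$.

Insert this bound in the right side of (14), multiply by $b_k$, and sum over $k\in K$. As $\sum_k\sigma_kb_k\le C$ by Lemma 1, we get

$$1+\rho\ge\alpha\sum_{k\in K}\nu_k+\alpha W-C\rho L,\qquad W=\sum_{k,l\in K}\nu_k\nu_l(1+au_kz_l)_-.$$

The hat functions with $k\notin K$ are supported in $\{\min(\Phi,\bar\Phi)\le2\rho\}$. Hence $\sum_{k\notin K}\nu_k\le4\rho$ by Lemma 1, and $\alpha\sum_{k\in K}\nu_k\ge1-\eta-C\rho$. It follows that

$$W\le C\rho L.\tag{15}$$

*Step 3: their mass is large.* Put $x_0=\sqrt{\Lambda/(1+\delta/2)}$ and $\pi_0=\bar\Phi(x_0)$. Then

$$ax_0^2\ge1+\frac\delta4,\qquad \pi_0\ge\frac{\varphi(x_0)}{2x_0}\ge\exp\Big(-\frac\Lambda{2+\delta/2}\Big).$$

Since $\Lambda\le2\log D$, we have $D\pi_0\to\infty$. Since $\Lambda\le L$, we have $\pi_0^2\ge\rho^{1/(1+\delta/4)}$.

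Let $K_0=\{k:\pi_0/8\le t_k\le3\pi_0/4\}$, a subset of $K$. Its hat functions are supported in $(-\infty,-x_0]$. They sum to one on the interval $\{\pi_0/4\le\Phi\le\pi_0/2\}$, whose length is at least $\pi_0/(4\varphi(x_0))\ge1/(8x_0)$. As $\varphi_k\ge c\pi_0$ on $K_0$, we get $\sum_{k\in K_0}\nu_k\ge c\pi_0/x_0$.

For $k\in K_0$ and $D-l\in K_0$, we have $u_kz_l\le-x_0^2$. Therefore

$$W\ge c\delta\pi_0^2/x_0^2\ge c\delta\rho^{1/(1+\delta/4)}/L,$$

which contradicts (15) for small $\rho$. So $r_s\ge1+\rho$. Proposition 1 concludes, since $\delta$ is arbitrary. $\square$

### 5.6 Proof of Theorem 3

Work in the centered subspace of $L^2$, and extend $Q$ and $M$ by zero on $H^\perp$. As $D\to\infty$, $\Pi$ converges strongly to the identity. Since $P_\rho$ is compact, $Q\to P_\rho$ in operator norm. For fixed $s$ the resolvents converge too, and

$$M\to\mathcal M=sP_\rho\big(I+(s-1)P_\rho\big)^{-1},\qquad\mathcal Mh_m=\mu_mh_m,\qquad\mu_m=\frac{s\rho^m}{1+(s-1)\rho^m}.$$

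*Point 1.* Define the symmetric kernel

$$\mathcal K(z,u)=\sum_{m\ge0}\mu_{m+1}h_m(z)h_m(u).$$

It is continuous by (9), and $(\mathcal M\psi_k)'(z)=\varphi_k\mathcal K(z,u_k)$. By (9) again, the map $f\mapsto(P_\rho f)'$ is bounded from $L^2$ to the continuous functions on any compact interval.

Now $M\psi_k=\Pi P_\rho f$ with $f=s(I+(s-1)Q)^{-1}\psi_k$. Lemma 1 and the convergence of the resolvents give, uniformly over $|u_k|,|u_l|\le B$ with $B$ fixed,

$$M_{lk}=\varphi_kb_l\big(\mathcal K(u_l,u_k)+o(1)\big).$$

On the same range $D\nu_l\to1$, because $\int\kappa_l\varphi\,dz=1/D$. For every $w$, the inequality of arithmetic and geometric means gives

$$\gamma_s(w)\ge\frac1D\sum_{k,l}\frac{w_l}{w_k}|M_{lk}|\ge\frac1D\sum_{k,l}\sqrt{|M_{lk}M_{kl}|}.$$

Restrict the last sum to $|u_k|,|u_l|\le B$, where it is a Riemann sum, and then let $B\to\infty$. With $Z,Z'$ independent standard Gaussians, we obtain

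$$\liminf_{D\to\infty}r_s\ge\mathbb E|\mathcal K(Z,Z')|.$$

Since $\mathbb E[h_m(Z)e^{i\xi Z}]=(i\xi)^me^{-\xi^2/2}/\sqrt{m!}$,

$$F(\xi):=\mathbb E\big[\mathcal K(Z,Z')\cos(\xi(Z-Z'))\big]=\sum_{m\ge0}\mu_{m+1}e^{-\xi^2}\frac{\xi^{2m}}{m!}.$$

Let $s\to\infty$ and put $m_0=\log s/\log(1/\rho)$. For each $\delta>0$, the numbers $\mu_m\in[0,1]$ tend uniformly to one for $m\le(1-\delta)m_0$, and to zero for $m\ge(1+\delta)m_0$. By concentration of the Poisson law, $F(x\sqrt{m_0})$ tends to one for $0\le x<1$, and to zero for $x>1$.

We test $\mathcal K$ against Fejér's polynomial

$$\Theta(y)=\sum_{j=1}^J\frac{\cos((1-j/J)y)-\cos((1+j/J)y)}j=2\sin y\sum_{j=1}^J\frac{\sin(jy/J)}j.$$

It is bounded by an absolute constant, uniformly in $J$ [20, Chapter VIII]. Hence

$$C\,\mathbb E|\mathcal K(Z,Z')|\ge\mathbb E\big[\mathcal K(Z,Z')\,\Theta(\sqrt{m_0}(Z-Z'))\big]\longrightarrow\sum_{j=1}^J\frac1j.$$

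As $J$ is arbitrary, the limit in point 1 follows. Proposition 1 gives the bound on $s^*$.

*Point 2.* Let $w_k=\omega(t_k)$, with $\omega(t)=\sqrt{1-t}$ or $\omega=1$.

For $s=1$ we have $M=Q$. The function $(P_\rho\psi_k)'$ is the density of $U=(u_k+\sqrt{1-\rho^2}Z)/\rho$, and $\mathbb E\Phi(U)=t_k$. Lemma 1 and Jensen's inequality give

$$\sum_lw_l|M_{lk}|=\mathbb E\tilde w(U)<\mathbb E\omega(\Phi(U))\le w_k.$$

The strict inequality holds because $\tilde w$ tends to zero at $-\infty$ while $\omega(0)=1$. So $\gamma_1(w)<1$.

For $s=2$, put $\psi=\mathbf 1_{z>0}-1/2$ and $f=\mathcal M\psi$. The function $f$ is smooth and odd, and $f=P_\rho(2\psi-f)$. We claim that $\int|f'|\,dz=\infty$.

Suppose not. Then $G(\xi)=e^{-\xi^2/2}\int e^{i\xi z}f'(z)\,dz$ is continuous and vanishes at infinity. For $g$ of bounded variation, $(P_\rho g)'$ is the mixture over $dg(u)$ of the densities of $(u+\sqrt{1-\rho^2}Z)/\rho$. Differentiating the equation for $f$ and taking Fourier transforms therefore gives

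$$G(\xi)=2e^{-\xi^2/(2\rho^2)}-G(\xi/\rho).$$

By iteration, for $\xi\ne0$,

$$G(\xi)=2\sum_{m\ge1}(-1)^{m-1}\exp(-\rho^{-2m}\xi^2/2).$$

We now use the high-indices theorem of Hardy and Littlewood [6]. Suppose that $\ell_m>0$, that $\inf_m\ell_{m+1}/\ell_m>1$, and that $\sum a_me^{-\ell_mx}$ converges for $x>0$ and has a finite limit as $x\downarrow0$. The theorem states that $\sum a_m$ then converges. Continuity of $G$ at zero would thus make $\sum(-1)^{m-1}$ converge. This contradiction proves the claim.

Since $f$ is odd, its variation on $(-\infty,0)$ is infinite. For $k=\lfloor D/2\rfloor$, we have $M\psi_k\to f$ in $L^2$. Total variation is lower semicontinuous under local $L^1$ convergence, so $\sum_{l\le D/2}|M_{lk}|\to\infty$. For these $l$ we have $w_l/w_k\ge1$, hence $\gamma_2(w)\to\infty$. Proposition 1 concludes. $\square$

### 5.7 Proof of Proposition 2

For $g\in H$, put $\|g\|_{\rm TV}=\sum_l\varphi_l|\Delta_lg|$. For $|\tau|<1$, the function $(P_\tau\psi_k)'$ has constant sign. Lemma 1 and Gaussian integration by parts give

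$$\|\Pi P_\tau\psi_k\|_{\rm TV}\le\Big|\int(P_\tau\psi_k)'\varphi\,dz\Big|=|\langle P_\tau\psi_k,h_1\rangle|=|\tau|\varphi_k.$$

So $\Pi P_\tau$ has norm at most $|\tau|$ for $\|\cdot\|_{\rm TV}$.

Take $|S|\le s$ and $j\notin S$. Let $\sum_{j'\in S}f_{j'}(Z_{j'})$ be the regression of $\psi_k(Z_j)$ on the blocks of $S$. Writing $\rho_{jj'}$ for the correlations, the normal equations are

$$f_{j'}=\Pi P_{\rho_{jj'}}\psi_k-\sum_{j''\in S\setminus\{j'\}}\Pi P_{\rho_{j'j''}}f_{j''}.$$

Summing norms over $j'$, as in the usual coherence argument [16], yields

$$\sum_{j'\in S}\|f_{j'}\|_{\rm TV}\le\frac{s\mu}{1-(s-1)\mu}\,\varphi_k.$$

This is (5) with $\gamma<1$, so the proof of point 1 of Proposition 1 applies. $\square$
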